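\documentclass[10pt, onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheoremstyle{mythm}{3pt}{3pt}{}{16pt}{\bfseries}{:}{.5em}{}
\theoremstyle{mythm}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rst}{R_{\mathrm{st}}}

\begin{document}
\title{On the Total Traffic of Dynamic Coded Caching:\\ The First-Order Optimum for Independent Demands When Churn Dominates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coded caching lowers the load of a shared link once the caches have been filled. When mobile users keep arriving with empty caches, filling them is a recurring cost, and the natural objective is the total traffic of placement and delivery over many rounds. We study this total when caches are filled only from the shared link, demands are independent with arbitrary popularity, and users arrive in regular or Poisson batches with any sojourn distribution of finite mean. We give a layered placement with block based delivery, and a converse for arbitrary codes. The two bounds have the same explicit main term. They determine the optimum to first order whenever this term tends to infinity and dominates both the arrival rate $\lambda$ and a memory term, which has order $N/M$ for $N$ files of uniform or Zipf popularity and caches of $M$ files. For uniform popularity and $1/N\ll\lambda\ll N$, the optimum is $(1+o(1))\sqrt{2\lambda N/\pi}$ files per round once the sojourn times and cache sizes are much larger than $\sqrt{N/\lambda}$. For uniform popularity and regular arrivals, we also express the optimum through the one-round optimum, within a factor of five, at all cache sizes.
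\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{aches} at the end users can absorb much of the traffic caused by on-demand content. Maddah-Ali and Niesen (MN) showed that they also allow one coded signal to serve many different demands \cite{MN,MND}. With $N$ files and caches of $M$ files, at most $N/M$ files have to be sent, however many users there are. The optimal rate is known under uncoded placement \cite{YMA}. For arbitrary codes it was characterized within a factor of about two in \cite{YMA2}.

These results concern one round of placement and delivery. Zhang, Zheng, Cheng and Chen \cite{ZZCC} pointed out that a real system runs for many rounds, in which fixed users stay while mobile users come and go. They asked for a design that keeps both the cache updating and the delivery load small. Their concatenating placement leaves the fixed caches untouched and subdivides the packets for the newcomers. Other designs for changing populations appear in \cite{JCLC,CSD,AST}. The rates in these works do not include the traffic that fills the newcomers' caches, although it can be the dominant part. In \cite{ZZCC}, for instance, each new batch jointly caches the whole library, so its placement takes $N$ files on the shared link. A placement cost was studied for one round and fixed users in \cite{AAEE}. The closest multi-round model is online coded caching \cite{PMN}, where all traffic is counted, the users are fixed and the library changes. Its optimum was determined there up to constant factors.

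In this paper we ask for the minimum \emph{total} traffic when the users change. Suppose that $\lambda$ mobile users join per round on average, that each stays for $L$ rounds, and that each request is independently for file $n$ with probability $p_n$. We prove upper and lower bounds with the common main term
\begin{equation}\label{eq-R0}
R_0=\sum_{n=1}^N\frac1{T_n},\qquad T_n=\int_0^\infty e^{-p_n\Lambda(x)}\,dx,\qquad \Lambda(x)=\lambda\int_0^x\E\min\{L,z\}\,dz .
\end{equation}
For regular or Poisson arrivals, the optimum over all codes is $(1+o(1))R_0$ whenever $R_0$ dominates $1+\lambda$ and a memory term. That term has order $N/M$ for uniform or Zipf popularity. If the users also stay long, we obtain the square-root law
$$R^*=(1+o(1))\sqrt{2\lambda/\pi}\,\sum_{n=1}^N\sqrt{p_n}.$$
So in this regime the constant-factor gap of the one-round problem disappears, even for nonlinear codes and nonuniform popularity.

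The quantity $R_0$ describes a simple policy for unlimited caches: send a file only when someone who has not heard it asks for it. Renewal computations of this kind were used for on-demand streaming by Eager, Vernon and Zahorjan \cite{EVZ}, and they give square-root growth for non-sequential access \cite{JB,TEV}. They count the transmissions of each segment separately, so they do not cover coding across files. An information-theoretic bound is known for a fixed sequential viewing order \cite{ES}. Our main contribution is a converse for random demands. It cannot be proved one demand sequence at a time, because coding does beat the simple policy on particular sequences. Our second contribution is a scheme that approaches $R_0$ with small caches. It builds on the delivery of \cite{MND}, the packet subdivision of \cite{ZZCC}, the partial caching of overheard files of \cite{PMN}, and the popularity classes of \cite{NM}.

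Section \ref{sec-model} sets up the problem. Section \ref{sec-scheme} describes the scheme and states the main results. Section \ref{sec-performance} proves the converse and derives the optimality statements, and Section \ref{sec-conclusion} concludes. The scheme is analyzed in the Appendix.

\section{System Model and Problem Formulation}\label{sec-model}
We write $[j]=\{1,\ldots,j\}$ and $x_+=\max\{x,0\}$. A server holds independent files $W_1,\ldots,W_N$, each uniform on $F$ bits, and $W_{[j]}=(W_1,\ldots,W_j)$. Sizes and entropies are measured in files.

\subsection{The One-Round Coded Caching Model}
In the one-round model there are $K_1$ users with cache size $M_1>0$ and $K_2$ users with cache size $M_2>0$. The caches are filled free of charge with arbitrary functions of the library. Each user then requests a file, and one broadcast must satisfy all requests. Let $\Rst$ be the infimum of the expected broadcast size over all file sizes and all such schemes.

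We use the delivery of \cite{MND} in the following form. Split each file into equal packets indexed by $\mathbf{x}\in[Q]^G$, and give each user a \emph{label} in $[G]$. As in \cite{ZZCC}, each coordinate subdivides the packets defined by the preceding ones. If $w$ divides $Q$, the \emph{$1/w$ share} of a file for label $e$ consists of the packets with $x_e\leq Q/w$. A smaller share is contained in a larger one.

\begin{lemma}(\cite{MND})\label{le-MN}
Suppose that the users of a group have distinct labels, and that each holds its $1/w$ share of every file requested in the group. Then a broadcast of size at most $w-1$ serves the group.
\end{lemma}
\begin{proof}
Let the group have $U$ users, and let user $u$ request $W_{d_u}$. Let $W_{n,\mathcal S}$ consist of the packets of $W_n$ that lie in the shares of exactly the members in $\mathcal S$. Its size is $w^{-|\mathcal S|}(1-1/w)^{U-|\mathcal S|}$. Send $\bigoplus_{u\in\mathcal S}W_{d_u,\mathcal S\setminus\{u\}}$ for every nonempty $\mathcal S$. Each $u\in\mathcal S$ knows all summands but its own. The total size is $(w-1)(1-(1-1/w)^U)$.
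\end{proof}

\subsection{Multi-Round Problem Formulation}
The system runs in rounds $t=1,2,\ldots$. There are $K_1\geq0$ fixed users with cache size $M_1$, who are always present. Each mobile user has cache size $M_2$ and is present during an interval of rounds. Every user starts with an empty cache and hears the link only while present.

In each round every present user requests one file. Given the entire process of arrivals and departures, the requests are independent with distribution $p_1\geq\cdots\geq p_N>0$. The \emph{public history} consists of the arrivals, departures and requests so far, together with an independent common random seed. All of these are independent of the files. A round has two steps.
\begin{itemize}
\item Delivery: the server broadcasts a function $X_t$ of the library and the public history. Its size $|X_t|$ is determined by the public history. Each present user recovers its file without error from $X_t$, its cache and the public history.
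\item Placement: each present user replaces its cache by any function of these three objects that fits in the cache.
\end{itemize}
Anything sent in order to fill or update a cache is therefore part of $X_t$. The rate of a scheme is
$$R=\limsup_{t\to\infty}\frac1t\,\E\sum_{s=1}^t|X_s|,$$
and $R^*$ is the infimum of $R$ over all file sizes and all schemes.

A mobile user has \emph{age} $1$ in the round in which it joins. Let $k_t(a)$ be the number of mobile users present in round $t$ with age at most $a$. Given $\lambda>0$ and a positive integer random variable $L$ of finite mean, define the \emph{profile}
$$k(x)=\lambda\,\E\min\{L,x\}\quad(x\geq0),\qquad k(-1)=0.$$
On $[0,\infty)$ it is nondecreasing and concave, with $k(1)=\lambda$ and $k(x)\leq\lambda x$. For $0\leq\delta<1$ put
$$\Delta_t^-=\max_{0\leq a\leq t}\big\lceil(1-\delta)k(a)-k_t(a)\big\rceil,\qquad
\Delta_t^+=\max_{0\leq a\leq t}\big\lceil k_t(a)-(1+\delta)k(a)\big\rceil,$$
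where $a$ runs over integers. Both numbers are nonnegative. The population is \emph{$(\delta,\Delta)$-close} to $k$ if $\E\Delta_t^-\leq\Delta$ and $\E\Delta_t^+\leq\Delta$ for all $t$. We have two main cases in mind.
\begin{itemize}
\item \emph{Regular arrivals}: exactly $\lambda$ users join in each round, and exactly $\lambda\Pr(L\geq a)$ of them stay for at least $a$ rounds. These numbers are assumed to be integers.
\item \emph{Poisson arrivals}: the batch sizes are independent Poisson variables of mean $\lambda$, and the sojourn times are independent copies of $L$.
\end{itemize}

\begin{lemma}\label{le-close}
A regular population is $(0,0)$-close to $k$. A Poisson population is $(\delta,1+1/\delta)$-close to $k$ for every $\delta\in(0,1)$.
\end{lemma}
\begin{proof}
In the regular case $k_t(a)=k(a)$ for $a\leq t$. In the Poisson case $(k_t(a))_{a\leq t}$ has the law of $(\Pi(k(a)))_{a\leq t}$, where $\Pi$ is a Poisson process of unit rate. Since $e^\delta-1\leq\delta(1+\delta)$ and $1-e^{-\delta}\geq\delta(1-\delta)$, both $e^{\delta(\Pi(x)-(1+\delta)x)}$ and $e^{\delta((1-\delta)x-\Pi(x))}$ are supermartingales. By the maximal inequality, each of $\sup_x(\Pi(x)-(1+\delta)x)$ and $\sup_x((1-\delta)x-\Pi(x))$ exceeds $z$ with probability at most $e^{-\delta z}$. So each has mean at most $1/\delta$, and rounding up adds at most $1$.
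\end{proof}

\section{The Layered Placement and the Block Based Delivery Scheme}\label{sec-scheme}
\subsection{Baseline Schemes}\label{subsec-baseline}
The first baseline repeats the placement phase. Every $A$ rounds the server broadcasts the library, and the users then present fill their caches according to a one-round scheme. Later arrivals receive their files uncoded until the next placement. For regular arrivals the extra rate is at most
\begin{equation}\label{eq-periodic}
\frac1A\Big(N+\sum_{j=1}^{A-1}k(j)\Big).
\end{equation}
When the users stay long and $\lambda\ll N$, the best $A$ makes this about $\sqrt{2\lambda N}$.

The second baseline needs unlimited caches. Users keep everything they hear, and a file is sent only when it is requested by a user who joined after its last transmission. At time $x$ after that transmission, such requests for $W_n$ occur at a rate of about $h_n(x)=p_nk(x)$. This motivates the definition of $T_n$ in \eqref{eq-R0}, which is the mean of a lifetime with hazard rate $h_n$. We will also need the mean residual lifetime
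$$m_n(x)=\int_0^\infty\exp\Big(-\int_x^{x+y}h_n(z)\,dz\Big)dy,\qquad m_n(0)=T_n.$$

\begin{lemma}\label{le-T}
The following statements hold for every $n$.
\begin{enumerate}
\item[(a)] $T_n^{-2}\leq2\lambda p_n/\pi$.
\item[(b)] Multiplying $h_n$ by $c\geq1$ changes $T_n$ into a number in $[T_n/c,T_n]$.
\item[(c)] $e^{-p_n\Lambda(2JT_n)}\leq2^{-J}$ for $J\geq1$.
\item[(d)] $T_n-x\leq m_n(x)\leq T_n$ for $x\geq0$, and for every integer $i\geq0$,
\begin{equation}\label{eq-m}
\frac{1+m_n(i+1)}{1+h_n(i+1)}\leq m_n(i)\leq1+(1-h_n(i))_+\,m_n(i+1).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from $\Lambda(x)\leq\lambda x^2/2$. As $\Lambda$ is convex and $\Lambda(0)=0$, we have $\Lambda(x)\leq c\Lambda(x)\leq\Lambda(cx)$, which gives (b). From $T_n\geq xe^{-p_n\Lambda(x)}$ we get $e^{-p_n\Lambda(2T_n)}\leq1/2$, and convexity gives (c). For (d), $m_n$ is nonincreasing because $h_n$ is nondecreasing, and $m_n'=h_nm_n-1\geq-1$. Integrating this equation over $[i,i+1]$ gives
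$$h_n(i)m_n(i+1)\leq1+m_n(i+1)-m_n(i)\leq h_n(i+1)m_n(i),$$
which implies \eqref{eq-m}.
\end{proof}

Even with unlimited caches, the second baseline is not optimal for every demand sequence.

\begin{example}\label{ex-coding}
Users $1,2,3$ join in rounds $1,2,3$, and user $1$ leaves after round $2$. User $1$ requests $W_1$ and then $W_2$. User $2$ requests $W_3$ and then $W_1$. User $3$ requests $W_2$. Without coding, $W_1$ and $W_2$ must each be sent twice, for a total of five files. Four suffice with
$$X_1=W_1,\qquad X_2=(W_1\oplus W_2,\ W_3),\qquad X_3=W_2.$$
\end{example}

\subsection{The Proposed Design and the Main Results}
Partition the files into the classes $\mathcal N_c=\{n:2^cp_N\leq p_n<2^{c+1}p_N\}$, $c\geq0$. Put $N_c=|\mathcal N_c|$ and
$$\widetilde N=\Big(\sum_c\sqrt{N_c}\Big)^2\leq N\Big(1+\log_2\frac{p_1}{p_N}\Big).$$
For uniform popularity $\widetilde N=N$. For a Zipf law with fixed exponent $\alpha>0$ we have $N_c\leq2^{-c/\alpha}N$, so $\widetilde N=O(N)$.

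\begin{theorem}\label{th-ach}
If the population is $(\delta,\Delta)$-close to $k$, then for every integer $J\geq3$,
$$R^*\leq(1+\delta)\big[(1+3\cdot2^{-J})R_0+3\lambda\big]+\Delta+\frac N{M_1}+400J^3\frac{\widetilde N}{M_2}.$$
The bound is approached with uncoded caches, with no knowledge of future arrivals or departures, and with no update of the fixed users' caches after the first round.
\end{theorem}

\begin{theorem}\label{th-conv}
If the population is $(\delta,\Delta)$-close to $k$, then for all cache sizes,
$$R^*\geq\sum_{n=1}^N\frac{1-\delta}{T_n+2}-\Delta\geq(1-\delta)R_0-2\lambda-\Delta.$$
This holds even if the server knows all future arrivals and departures.
\end{theorem}

\begin{theorem}\label{th-main}
Consider any sequence of systems with regular or Poisson arrivals such that
\begin{equation}\label{eq-regime}
1+\lambda+\frac N{M_1}+\frac{\widetilde N}{M_2}=o(R_0).
\end{equation}
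Then $R^*=(1+o(1))R_0$. Moreover, whenever $L\sqrt{\lambda p_N}\to\infty$ in probability,
\begin{equation}\label{eq-sqrt}
R_0=(1+o(1))\sqrt{2\lambda/\pi}\,\sum_{n=1}^N\sqrt{p_n}.
\end{equation}
\end{theorem}

Theorem \ref{th-ach} is proved in the Appendix, and Theorems \ref{th-conv} and \ref{th-main} in Section \ref{sec-performance}. We now describe the scheme.

Its parameters are computed from the profile $(1+\delta)k$, for which we write $T_n^+$ in place of $T_n$. Each nonempty class is handled separately. For class $c$ put
\begin{equation}\label{eq-param}
T=\min_{n\in\mathcal N_c}T_n^+,\qquad \ell=\lceil2^{-J}T\rceil,\qquad B=2^q\ell,\qquad M'=\frac{M_2}{q+1}\sqrt{\frac{N_c}{\widetilde N}},
\end{equation}
where $q$ is the least nonnegative integer with $2^q\ell\geq4JT$. For $0\leq i\leq q$, a \emph{block of level $i$} is an interval of $2^i\ell$ rounds that starts at a multiple of $2^i\ell$. A mobile user reserves $q+1$ layers of size $M'$ for the class. Over all classes this uses exactly $M_2$.

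Each mobile user draws an independent uniform label in $[G]$ from the seed, where $G$ is large. The fixed users get distinct labels, and are served separately. Only finitely many share sizes $1/w$ occur below, and we take $Q$ divisible by all these $w$.

To \emph{post} a file means to send it uncoded for all mobile users to cache in part. All files are posted in round $1$. In that round each fixed user stores its $1/\lceil N/M_1\rceil$ share of every file, and it keeps these shares forever. The rest of the scheme is given in Algorithms \ref{alg-P} and \ref{alg-D}.

\begin{algorithm}[htb]
\caption{Layered placement for class $c$, run after every round by a mobile user who joined in round $s$}\label{alg-P}
\begin{algorithmic}[1]
\For{$i=0,\ldots,q-1$}
\State $\mathcal B\leftarrow$ the first block of level $i$ that starts in round $s$ or later
\State $v\leftarrow$ the number of distinct files of $\mathcal N_c$ posted so far during $\mathcal B$
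\State Keep in layer $i$ the $1/\lceil v/M'\rceil$ share of each of these files
\EndFor
\State Keep in layer $q$ the $1/\lceil N_c/M'\rceil$ share of each file of $\mathcal N_c$ posted in round $s$ or later
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htb]
\caption{Block based delivery in round $t\geq2$}\label{alg-D}
\begin{algorithmic}[1]
\State Serve the fixed users by Lemma \ref{le-MN}
\State Set aside the $\Delta_t^+$ youngest mobile users, and then all remaining mobile users whose label is repeated among the remaining ones. Send their files uncoded (these transmissions are not postings)\label{line-aside}
\For{each class $c$}
\State $\sigma_n\leftarrow$ the last round before $t$ in which $W_n$ was posted, for $n\in\mathcal N_c$
\For{each remaining mobile user who requests some $n\in\mathcal N_c$}
\State $s\leftarrow$ the round in which this user joined
\If{$[s,\sigma_n]$ is empty or contains no multiple of $\ell$}
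\State Call the request a \emph{miss}
\Else
\State $i\leftarrow$ the largest $i\leq q$ such that $[s,\sigma_n]$ contains a multiple of $2^i\ell$
\State Assign the request to the block of level $i$ that contains $\sigma_n$
\EndIf
\EndFor
\State Post every $W_n$, $n\in\mathcal N_c$, that has a miss or satisfies $t-\sigma_n=B$
\State For each block, serve the requests assigned to it by Lemma \ref{le-MN}\label{line-coded}
\EndFor
\end{algorithmic}
\end{algorithm}

The postings imitate the second baseline. The other requests are for files that the user has heard but has only partly kept. Users of different ages have heard different files, so they cannot all be served together. The blocks sort them into groups in which every member has heard every requested file.

\subsection{An Illustration of the Proposed Design}
\begin{example}
For illustration take $\ell=1$, $q=2$ and $M'=1$. Users $u$ and $u'$ join in rounds $5$ and $6$. For both of them, the first block of level $1$ is $\{6,7\}$. Suppose that only $W_1$ is posted in round $6$ and only $W_2$ in round $7$. After round $6$ both users hold all of $W_1$ in layer $1$. After round $7$ each holds half of $W_1$ and half of $W_2$ there.

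In round $8$, let $u$ request $W_1$, let $u'$ request $W_2$, and let a newcomer request $W_3$. The last request is a miss, so $W_3$ is posted. The intervals $[5,6]$ and $[6,7]$ contain a multiple of $2$ but no multiple of $4$. Hence the first two requests are assigned to the block $\{6,7\}$. They are served by
$$W_{1,\emptyset},\qquad W_{2,\emptyset},\qquad W_{1,\{u'\}}\oplus W_{2,\{u\}},$$
of total size $3/4$. With any number of users in this group, the size would remain below $1$.
\end{example}

\section{Performance Analysis}\label{sec-performance}
\subsection{The Converse for Arbitrary Codes}
The idea is to expand the entropy of one broadcast by revealing the later broadcasts one at a time. Between these steps we reveal the files, in order of popularity and at random times. The laws of these times are chosen so that each file contributes at least a fixed amount, whenever the code makes it decodable.

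We first assume that
\begin{equation}\label{eq-enough}
k_t(a)\geq k(a)\qquad\text{for all }1\leq a\leq t,
\end{equation}
and fix a scheme of rate $R$. Once the population, all requests and the seed are fixed, every $X_t$ is a function of the library. Entropies are computed with these data fixed and are then averaged over them. In particular $H(X_t)\leq\E|X_t|$.

Write $X_s^a=(X_{s+1},\ldots,X_{s+a})$. We use only the following consequence of the model.
\begin{itemize}
\item[$(\ast)$] The files requested by the $\lceil k(a+1)\rceil$ youngest mobile users in round $s+a+1$ are determined by $X_s^{a+1}$. These requests are independent with distribution $p$, and they are independent of the functions $X_1,\ldots,X_{s+a}$.
\end{itemize}
Indeed, by \eqref{eq-enough} these users joined after round $s$, and they did so with empty caches.

Let $e_1,e_2,\ldots$ be further independent indices with distribution $p$, treated like the requests. For integers $a,i\geq0$ and $0\leq j\leq N$ define
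$$g_n(a,j,i)=\lim_t\frac1t\sum_{s=1}^tH\big(W_n\mid X_s^a,W_{[j]},W_{e_1},\ldots,W_{e_i}\big).$$
These are countably many bounded sequences, so we can take all limits along one subsequence. Replacing $s$ by $s-1$ in the summand does not change a limit. Put
$$y_n(a)=g_n(a,n-1,0),\qquad \bar g_n(a,j)=\frac1{k(a)}\int_0^{k(a)}g_n(a,j,\lfloor x\rfloor)\,dx\quad(a\geq1).$$

\begin{lemma}\label{le-chain}
Under \eqref{eq-enough} the following statements hold.
\begin{enumerate}
\item[(a)] The function $g_n$ is nonincreasing in each argument and vanishes for $j\geq n$. Also $y_n(0)=1$ and $g_n(a,0,0)\leq(1-p_n)^a$.
\item[(b)] $g_n(a,j,i)\geq g_n(a+1,j,0)$ whenever $i\leq k(a+1)$.
\item[(c)] For all integers $0=j_{-1}\leq j_0\leq\cdots\leq j_A\leq N$,
\begin{equation}\label{eq-chain}
R\geq\sum_{a=0}^A\ \sum_{j_{a-1}<n\leq j_a}\big[y_n(a)-y_n(a+1)\big]
+\sum_{n=1}^Np_n\sum_{a=1}^Ak(a)\big[\bar g_n(a,j_a)-\bar g_n(a+1,j_a)\big].
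\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Every round has a user of age $1$, whose file is determined by the broadcast of that round. This gives the last claim of (a), and the other claims are immediate. Part (b) follows from $(\ast)$, because $X_s^{a+1}$ determines $X_s^a$ and $i$ independently drawn files.

For (c), the chain rule gives
\begin{equation}\label{eq-expand}
H(X_s)\geq\sum_{a=0}^A\Big[I\big(X_s;W_{[j_a]}\mid X_s^a,W_{[j_{a-1}]}\big)+I\big(X_s;X_{s+a+1}\mid X_s^a,W_{[j_a]}\big)\Big].
\end{equation}
Since $(X_s,X_s^a)=X_{s-1}^{a+1}$, the first term equals
$$\sum_{j_{a-1}<n\leq j_a}\Big[H\big(W_n\mid X_s^a,W_{[n-1]}\big)-H\big(W_n\mid X_{s-1}^{a+1},W_{[n-1]}\big)\Big].$$
Averaging over $s$ produces the first sum in \eqref{eq-chain}.

Let $d_1,d_2,\ldots$ be the requests in $(\ast)$. The second term in \eqref{eq-expand} is at least
$$\sum_{i=0}^{\lceil k(a+1)\rceil-1}I\big(X_s;W_{d_{i+1}}\mid X_s^a,W_{[j_a]},W_{d_1},\ldots,W_{d_i}\big).$$
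By the independence in $(\ast)$, the summand with index $i$ averages over $s$ to $\sum_np_n[g_n(a,j_a,i)-g_n(a+1,j_a,i)]$. All these differences are nonnegative. So the second term contributes at least
\begin{equation}\label{eq-second}
\sum_np_n\int_0^{k(a+1)}\big[g_n(a,j_a,\lfloor x\rfloor)-g_n(a+1,j_a,\lfloor x\rfloor)\big]dx.
\end{equation}
For $a=0$ we discard it. For $a\geq1$ and $k(a)\leq x\leq k(a+1)$, parts (a) and (b) give
$$g_n(a,j_a,\lfloor x\rfloor)\geq g_n(a+1,j_a,0)\geq\bar g_n(a+1,j_a).$$
Hence the integral in \eqref{eq-second} is at least
$$k(a)\bar g_n(a,j_a)+\big(k(a+1)-k(a)\big)\bar g_n(a+1,j_a)-k(a+1)\bar g_n(a+1,j_a).$$
This equals $k(a)[\bar g_n(a,j_a)-\bar g_n(a+1,j_a)]$, which proves \eqref{eq-chain}.
\end{proof}

Next we choose when to reveal the files. For integers $a\geq-1$ put
$$b_n(a)=\sum_{j\geq0}\prod_{i=0}^j\frac1{1+p_nk(a+i)},\qquad r_n=\frac1{b_n(-1)},\qquad\beta_n(a)=r_nb_n(a).$$
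The series converges because $k(x)\geq\lambda$ for $x\geq1$. The sequence $\beta_n$ is positive and nonincreasing, with $\beta_n(-1)=1$. From $(1+p_nk(a))b_n(a)=1+b_n(a+1)$ we get
\begin{equation}\label{eq-beta}
\beta_n(a)-\beta_n(a+1)+p_nk(a)\beta_n(a)=r_n\qquad(a\geq-1).
\end{equation}

\begin{lemma}\label{le-beta}
These sequences have the following properties.
\begin{enumerate}
\item[(a)] $k(a)\beta_n(a)$ is nondecreasing in $a\geq-1$.
\item[(b)] $\beta_1(a)\leq\beta_2(a)\leq\cdots\leq\beta_N(a)$ for every $a$.
\item[(c)] $r_n\geq1/(T_n+2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The function $\log(1+p_nk(x))$ is concave for $x\geq0$. So each product in $b_n(a)$ is log-convex in $a\geq0$, and $\beta_n$ is convex there. Thus $\beta_n(a)-\beta_n(a+1)$ is nonincreasing for $a\geq0$, and \eqref{eq-beta} gives the claim in that range. The values at $a=-1$ and $a=0$ are both zero.

(b) Let $D(a)=\beta_{n+1}(a)-\beta_n(a)$. Subtracting two instances of \eqref{eq-beta} gives
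$$D(a+1)=\big(1+p_{n+1}k(a)\big)D(a)+f(a),\qquad f(a)=r_n-r_{n+1}-(p_n-p_{n+1})k(a)\beta_n(a).$$
By (a), $f$ is nonincreasing. Put $P(a)=\prod_{i=-1}^{a-1}(1+p_{n+1}k(i))^{-1}$. Then
$$P(a+1)D(a+1)-P(a)D(a)=P(a+1)f(a).$$
So the sequence $P(a)D(a)$ never increases after it has decreased. It is zero at $a=-1$. It also tends to zero, since $|D|\leq1$ and $P(a)\to0$. It is therefore nonnegative throughout.

(c) Since $k(-1)=k(0)=0$, we have $b_n(-1)=2+b_n(1)$. Iterating the left inequality of \eqref{eq-m} from $i=0$ gives $b_n(1)\leq m_n(0)=T_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-conv}]
Assume \eqref{eq-enough} first. Let $\theta$ be uniform on $(0,1)$ and set $j_a=|\{n:\beta_n(a)\leq\theta\}|$. Then $0=j_{-1}\leq j_0\leq\cdots$, and Lemma \ref{le-beta}(b) gives $\Pr(j_a<n)=\beta_n(a)$. We average \eqref{eq-chain} over $\theta$. In its first sum, the coefficient of $y_n(a)-y_n(a+1)$ becomes $\beta_n(a-1)-\beta_n(a)$.

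In its second sum, the coefficient of $p_n$ can be rewritten as
\begin{equation}\label{eq-abel}
\sum_{a=1}^A\big[k(a)\bar g_n(a,j_a)-k(a-1)\bar g_n(a,j_{a-1})\big]-k(A)\bar g_n(A+1,j_A).
\end{equation}
The subtracted term is at most $\lambda A(1-p_n)^{A+1}$, which tends to zero. Put
$$\gamma_l(a)=k(a)\beta_l(a)-k(a-1)\beta_l(a-1),$$
which is nonnegative by Lemma \ref{le-beta}(a). Since $\bar g_n(a,j)=\sum_{l>j}[\bar g_n(a,l-1)-\bar g_n(a,l)]$, the summand in \eqref{eq-abel} has mean
$$\sum_{l=1}^N\gamma_l(a)\big[\bar g_n(a,l-1)-\bar g_n(a,l)\big]\geq\gamma_n(a)\bar g_n(a,n-1)\geq\gamma_n(a)y_n(a+1).$$
Here we kept only $l=n$ from a sum of nonnegative terms, and then used Lemma \ref{le-chain}(b). Letting $A\to\infty$, we obtain
$$R\geq\sum_{n=1}^N\Big\{\sum_{a\geq0}\big[\beta_n(a-1)-\beta_n(a)\big]z_n(a)+p_n\sum_{a\geq1}\gamma_n(a)y_n(a+1)\Big\},$$
where $z_n(a)=y_n(a)-y_n(a+1)\geq0$. By Lemma \ref{le-chain}(a), $y_n(a+1)=\sum_{a'>a}z_n(a')$ and $\sum_az_n(a)=1$. Exchanging the nonnegative sums and telescoping $\gamma_n$, we find that the expression in braces equals
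$$\sum_{a\geq0}z_n(a)\big[\beta_n(a-1)-\beta_n(a)+p_nk(a-1)\beta_n(a-1)\big].$$
By \eqref{eq-beta} this is $r_n$. Lemma \ref{le-beta}(c) now gives
\begin{equation}\label{eq-core}
R\geq\sum_{n=1}^N\frac1{T_n+2}.
\end{equation}

Now let the population be $(\delta,\Delta)$-close to $k$. In round $t$ add $\Delta_t^-$ virtual mobile users, who stay for that round only and make independent requests. Append their files to $X_t$. The new scheme has rate at most $R+\Delta$, and the new population satisfies \eqref{eq-enough} for the profile $(1-\delta)k$. By Lemma \ref{le-T}(b), this profile replaces $T_n$ by at most $T_n/(1-\delta)$. So \eqref{eq-core} gives the first inequality of the theorem. The second follows from $1/(T_n+2)\geq1/T_n-2/T_n^2$ and Lemma \ref{le-T}(a). Finally, $(\ast)$ remains true if the broadcasts depend on the future population.
\end{proof}

\subsection{First-Order Optimality and the Square-Root Law}
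\begin{proof}[Proof of Theorem \ref{th-main}]
By Lemma \ref{le-close} we may take $\delta=\Delta=0$ for regular arrivals. For Poisson arrivals we take $\delta=R_0^{-1/2}$ and $\Delta=1+R_0^{1/2}$. By \eqref{eq-regime} we can let $J\to\infty$ so slowly that $J^3\widetilde N/M_2=o(R_0)$. The bounds of Theorems \ref{th-ach} and \ref{th-conv} are then both $(1+o(1))R_0$.

For \eqref{eq-sqrt}, a change of variables gives
$$T_n\sqrt{\lambda p_n}=\int_0^\infty\exp\Big(-\int_0^y\E\min\{L\sqrt{\lambda p_n},z\}\,dz\Big)dy.$$
The right side is at least $\sqrt{\pi/2}$ and is largest for $n=N$. For $n=N$ the inner integral tends to $y^2/2$. It is also at least $\frac12\int_0^y\min\{1,z\}\,dz$ once $\Pr(L\sqrt{\lambda p_N}\geq1)\geq\frac12$. By dominated convergence, $T_n\sqrt{\lambda p_n}\to\sqrt{\pi/2}$ uniformly in $n$.
\end{proof}

\begin{remark}\label{rem-uniform}
For uniform popularity, all conditions of Theorem \ref{th-main} hold if $\lambda N\to\infty$, $\lambda=o(N)$, and $L,M_1,M_2\gg\sqrt{N/\lambda}$. Then
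$$R^*=(1+o(1))\sqrt{2\lambda N/\pi}.$$
The cost \eqref{eq-periodic} of repeating the placement phase is larger by a factor of $\sqrt\pi$, even with the best period.
\end{remark}

\begin{remark}
Taking $J$ close to $\log_2R_0$ gives additive estimates. For example, with uniform popularity, regular arrivals, $\lambda=1$ and $L=M_1=M_2=\lceil N^{3/4}\rceil$,
$$R^*=\sqrt{2N/\pi}+O\big(N^{1/4}\log^3N\big).$$
Here about $N^{3/4}$ mobile users are served in each round, and each can store only a vanishing fraction of the library. The one-round rate is $O(N^{1/4})$, so almost all of the optimal traffic is caused by the churn.
\end{remark}

\subsection{All Cache Sizes under Uniform Popularity}
Outside the regime \eqref{eq-regime} we can compare $R^*$ with the one-round optimum. The comparison also holds for the worst-case criterion of \cite{MN,ZZCC}. For that criterion, the expectations defining $R^*$ and $\Rst$ are replaced by maxima over the requests and the seed.

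\begin{theorem}\label{th-all}
Assume uniform popularity and regular arrivals, and let $K_2=\lambda\E L$. Under either criterion and for all $M_1,M_2$,
$$\max\Big\{\Rst,\frac N{T_1+2}\Big\}\leq R^*\leq\Rst+\min\{2R_0,N\}\leq5R^*.$$
In particular, $R^*=(1+o(1))\Rst$ whenever $R_0=o(\Rst)$.
\end{theorem}
\begin{proof}
From some round on there are exactly $K_2$ mobile users. Given the history before such a round, the caches and the encoder of that round form a one-round scheme. This gives $R^*\geq\Rst$. In the worst case one chooses the worst requests round by round. The bound $R^*\geq N/(T_1+2)$ is Theorem \ref{th-conv}, and it carries over to the worst case.

For the upper bound, use the first baseline of Section \ref{subsec-baseline} with a nearly optimal one-round scheme. Absent users are given random dummy requests. Then $R^*\leq\Rst+\rho$, where $\rho\leq N$ is the infimum of \eqref{eq-periodic} over $A$. Put $S_A=\sum_{j=1}^{A-1}k(j)$, so that $N+S_A\geq\rho A$ for all integers $A\geq0$. Since $k$ is nondecreasing, $\Lambda$ lies above the linear interpolation of $(S_A)$. Hence $N+\Lambda(x)\geq\rho x$ for all $x\geq0$, and
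$$T_1\leq\int_0^\infty\min\{1,e^{1-\rho x/N}\}\,dx=\frac{2N}\rho.$$
Thus $\rho\leq2R_0$. The last inequality of the theorem follows from $\min\{2N/T_1,N\}\leq4N/(T_1+2)$.
\end{proof}

\begin{remark}
In the setting of Theorem \ref{th-all}, let $M_1=M_2=M\in[1,N/2]$, $\lambda=o(N)$ and $L\gg\sqrt{N/\lambda}$. Then $\Rst$ has order $\min\{K_1+K_2,N/M\}$ \cite{YMA2}. So the cache size $\sqrt{N/\lambda}$ is a threshold. Far below it, churn does not affect the optimum to first order. Far above it, more memory does not, by Remark \ref{rem-uniform}.
\end{remark}

\section{Conclusion}\label{sec-conclusion}
We studied coded caching with fixed and mobile users when every transmitted bit is counted. For independent demands and regular or Poisson arrivals, the layered placement with block based delivery is first-order optimal among all codes in the regime \eqref{eq-regime}. For long sojourns the optimum there follows a square-root law in the arrival rate and the popularities.

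We have not determined the leading constant when the churn and memory terms have the same order, or for worst-case demands. For uniform popularity and regular arrivals, Theorem \ref{th-all} bounds both cases within a factor of five in terms of the one-round optimum. As in \cite{MN,ZZCC}, the scheme needs large files, and we have not optimized its packet number or the constant in its memory term.

\section*{Appendix: The Proof of Theorem \ref{th-ach}}
In the two propositions below, $k$, $\lambda$, $\Lambda$, $T_n$, $h_n$ and $m_n$ refer to the enlarged profile $(1+\delta)k$. With this convention, at most $k(a)$ mobile users of age at most $a$ remain after Line \ref{line-aside} of Algorithm \ref{alg-D}, for every $a$. Fix a class $c$ with the parameters \eqref{eq-param}, and put $\varepsilon=2^{-J}\leq1/8$. By Lemma \ref{le-T}(b), $T\leq T_n\leq2T$ for $n\in\mathcal N_c$.

\begin{proposition}\label{pro-post}
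For $n\in\mathcal N_c$, the long-run expected number of postings of $W_n$ per round is at most
$$\min\Big\{\frac8{3T_n},\ \frac{1+3\varepsilon}{T_n}+3\lambda p_n\Big\}.$$
\end{proposition}
\begin{proof}
Suppose that $W_n$ was last posted in round $\sigma$, and consider round $\sigma+i$ with $1\leq i<B$. If $s\leq\sigma-\ell+1$, then $[s,\sigma]$ contains a multiple of $\ell$. So a miss can only come from a user of age at most $i+\ell-1$. Given the past, its probability is at most $h_n(i+\ell-1)$. The time to the next posting therefore has conditional mean at least
$$\nu=\sum_{j=0}^{B-1}\prod_{i=\ell}^{\ell+j-1}(1-h_n(i))_+\geq1.$$
The gaps that start in the first $t$ rounds have total length at most $t+B$. Taking expectations, the mean number of postings in these rounds is at most $(t+B)/\nu$. So it suffices to bound $1/\nu$.

Iterating the right inequality of \eqref{eq-m} $B$ times gives
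$$m_n(\ell)\leq\nu+m_n(\ell+B)\prod_{i=\ell}^{\ell+B-1}(1-h_n(i))_+\leq\nu+T_ne^{-p_n\Lambda(B)}\leq\nu+\varepsilon T_n.$$
The last step uses $B\geq4JT\geq2JT_n$ and Lemma \ref{le-T}(c). On the other hand, $m_n(\ell)\geq T_n-\ell\geq(1-\varepsilon)T_n-1$. With $T'=(1-2\varepsilon)T_n\geq\frac34T_n$ we obtain $T'\leq\nu+1\leq2\nu$. Hence $1/\nu\leq2/T'\leq8/(3T_n)$, and
$$\frac1\nu\leq\frac1{T'}+\frac1{\nu T'}\leq\frac1{T'}+\frac2{T'^2}\leq\frac{1+3\varepsilon}{T_n}+\frac{32}{9T_n^2}.$$
By Lemma \ref{le-T}(a), the last term is at most $\frac{64}{9\pi}\lambda p_n<3\lambda p_n$.
\end{proof}

\begin{proposition}\label{pro-coded}
Algorithm \ref{alg-P} can be carried out within the reserved memory. Line \ref{line-coded} of Algorithm \ref{alg-D} serves all requests assigned to blocks, and its rate for class $c$ is at most $400J^3(N_c\widetilde N)^{1/2}/M_2$.
\end{proposition}
\begin{proof}
Every layer holds at most $M'$ files. The number $v$ in Algorithm \ref{alg-P} never decreases, so the prescribed share of a stored file can only shrink. Thus the new cache is contained in the old cache together with the current postings.

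Consider a request assigned to a block $\mathcal B$ of level $i<q$. The interval $[s,\sigma_n]$ contains exactly one multiple of $2^i\ell$, since two consecutive multiples would include a multiple of $2^{i+1}\ell$. So $\mathcal B$ is the first block of level $i$ that starts in round $s$ or later. It follows that all users assigned to $\mathcal B$ devote layer $i$ to $\mathcal B$, and all their requested files were posted during $\mathcal B$. Their labels are distinct by Line \ref{line-aside}. Lemma \ref{le-MN} serves them at a cost of at most $\lceil v/M'\rceil-1\leq v/M'$, where $v$ counts the files of the class posted during $\mathcal B$ before round $t$.

We always have $t-B\leq\sigma_n<t$. So the blocks of level $i$ that receive requests start in round $t-2B$ or later, and they are disjoint. Their total cost is at most $1/M'$ times the number of postings of the class in the preceding $2B$ rounds. Since $q>i\geq0$, the minimality of $q$ gives $B<8JT$. By Proposition \ref{pro-post}, the rate of level $i$ is at most
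$$\frac{2B}{M'}\cdot\frac{8N_c}{3T}\leq\frac{43JN_c}{M'}.$$

Now consider a block of level $q$. Every user assigned to it joined no later than its first round, and every requested file was posted during it. So these users hold their shares of all these files in layer $q$, and Lemma \ref{le-MN} serves them at a cost of at most $N_c/M'$. At most two blocks of level $q$ meet $[t-B,t-1]$.

Summing over the levels, the rate is at most
$$\frac{43J(q+1)N_c}{M'}=43J(q+1)^2\,\frac{(N_c\widetilde N)^{1/2}}{M_2}.$$
If $q\geq1$, then $2^q=B/\ell<8J2^J$. So in all cases $q+1\leq J+4+\log_2J\leq3J$, and the bound follows from $43\cdot9<400$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-ach}]
We return to the original meaning of $k$, $\lambda$ and $T_n$. All requests in round $1$ are served by the initial postings. In later rounds, each mobile request is set aside, is a miss whose file is posted, or is served by Proposition \ref{pro-coded}. The rate has four parts.
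\begin{itemize}
\item The fixed users cost at most $N/M_1$, by Lemma \ref{le-MN}.
\item The youngest users set aside cost at most $\Delta$. At most $(1+\delta)\lambda\E L$ mobile users remain, and their labels are independent and uniform. So repeated labels cost at most $((1+\delta)\lambda\E L)^2/G$.
\item By Lemma \ref{le-T}(b), $T_n^+\geq T_n/(1+\delta)$. By Proposition \ref{pro-post}, the postings cost at most $(1+\delta)[(1+3\varepsilon)R_0+3\lambda]$.
\item By Proposition \ref{pro-coded} and $\sum_c\sqrt{N_c}=\widetilde N^{1/2}$, the coded signals for the mobile users cost at most $400J^3\widetilde N/M_2$.
\end{itemize}
Adding these parts and letting $G\to\infty$ proves the theorem.
\end{proof}

\end{document}
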